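# Iterated Narrow Networks under Noise: Computation on Convex Input Spaces and the Smoothed Complexity of Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ReLU networks of constant width in which every neuron, at every step, receives fresh random noise of constant amplitude. A single trajectory of such a system retains only a bounded number of bits, so noise is commonly expected to make verification tractable. We prove that this fails on convex input regions. At width 7, with bounded weights and activations, deciding whether some input is likely to reach a target box is AM-complete for a unary time bound and AMEXP-complete for a binary one. In particular, it is NP-hard and NEXP-hard respectively. The main tool is a memory whose bits are carried by the shape of the reachable set.

A variant of this memory tolerates random errors of constant size in every bias and every nonzero weight. Hence verification at width 7 has no smoothed polynomial-time algorithm unless NP ⊆ BPP.

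## 1 Introduction

We study the system

$$h_\ell=\mathrm{ReLU}(W_\ell h_{\ell-1}+b_\ell)+\xi_\ell,\qquad h_0\in \mathrm{Init}\subset\mathbb R^7 .$$

The layers repeat periodically, and the coordinates of the $\xi_\ell$ are independent and uniform on $[-\sigma,\sigma]$.

For $\sigma=0$, Bournez, Cohen and Wurm [5] showed that reachability from a convex region is NP-complete or NEXP-complete already at width 4, according to the encoding of the time bound. Their networks keep a tape in the digits of a real number, and an error grows by a factor of 4 at each shift. They conclude that exactness is forced, and ask what remains of the hardness for trained or constrained networks. We ask whether narrow networks are hard to verify only because they compute exactly.

**The obstruction, in plain terms.** Seven bounded coordinates with constant noise have a constant number of distinguishable states. Error correction by redundancy needs more width. More precisely, a reduction that is correct for *every* disturbance can only encode problems in P (Proposition 4). Any hardness proof must therefore use the randomness of the noise.

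**The mechanism.** Contract a register $b$ times and later expand it $b$ times. The expansion magnifies the noise, and the register leaves its range unless about $b$ correcting digits are supplied. An existentially quantified input can supply them, either during the contraction or during the expansion.

To store a bit $v$, we use two such blocks and allow corrections only while block $v$ contracts. To read the bit as $v'$, we forbid corrections while block $v'$ expands. If $v'=v$, each block is corrected once. If $v'\ne v$, one block is never corrected, and with high probability no input survives.

**Three theorems.** Section 2 gives the formal statements.

**(Th. 1) Simulation under noise.** Width-7 networks with constant noise simulate Arthur–Merlin computations. The depth of the iterated block is polylogarithmic in the running time.

**(Th. 2) Verification spectrum.** Noisy reachability is AM-complete with a unary time bound and AMEXP-complete with a binary one.

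**(Th. 3) Smoothed hardness.** Feedforward verification at width 7 stays NP-hard after all biases and nonzero weights are randomly perturbed by a constant amount.

**Positioning.** Exact simulation by recurrent networks goes back to Siegelmann and Sontag [15], and hardness at small width is due to [4, 5]. Maass and Orponen [13] showed that noisy bounded systems recognize only regular languages; see also [6]. There the input is fixed before the noise is drawn. Results on adversarial disturbances [1, 3, 9] give algorithms for robust instances.

The closest hardness result is that of Soltanalian [16], who excludes smoothed polynomial verification, in the sense of [17], under clipped Gaussian parameter noise. That result places no bound on the width.

| | disturbance | width | conclusion |
|---|---|---|---|
| [5] | none | 4 | NP-, NEXP-, RE-complete |
| [13] | random, drawn after the input | fixed | regular languages |
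| [1, 3, 9] | adversarial | any | robust instances are decidable |
| [16] | random parameters | unrestricted | no smoothed polynomial verifier |
| **Th. 2** | random, at every neuron | **7** | **AM-, AMEXP-complete** |
| **Th. 3** | random parameters | **7** | **no smoothed polynomial verifier** |

Several ingredients have ancestors. Extracting guesses from a convex input, with a coordinate that flags invalid digits, comes from [4, 5]. Cancelling known interference in advance is the idea of Tomlinson precoding and dirty-paper coding [8, 18]. Two tokens per bit recall Lamport's signatures [11], and binding by public randomness recalls Naor's commitments [14]. Section 5 uses an overlap estimate in the style of Kaufman [10], and covering by random translates as in Lautemann [12].

## 2 Model, problems, and main theorems

### 2.1 Networks, noise, and verification

An *instance* consists of a ReLU network $N$ with $L$ layers and rational parameters, and two rational boxes Init and Acc. One iteration applies all $L$ layers.

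**Definition (noisy reachability).** For the noisy system of Section 1, put

$$P_\sigma(N,T)=\Pr_\xi\big[\exists h_0\in\mathrm{Init},\ \exists t\le T:\ h_{tL}\in \mathrm{Acc}\big].$$

*Noisy reachability* is the promise problem of distinguishing $P_\sigma(N,T)\ge 2/3$ from $P_\sigma(N,T)\le 1/3$.

All inputs see the same noise. Thus $P_\sigma$ is the probability that the disturbed system violates its specification.

**Definition (perturbation).** A *$\sigma$-perturbation* of a feedforward network adds an independent uniform variable in $[-\sigma,\sigma]$ to each bias and each nonzero weight. Absent edges stay absent, and there is no further noise. The perturbed instance is *positive* if it maps some point of Init into Acc.

The theorems involve two absolute constants $B$ and $\sigma_0>0$. An instance is *tame* if it has width 7 and if $B$ bounds all its parameters and all activations reached from Init, under every disturbance of size at most $\sigma_0$. Throughout, $\sigma\in(0,\sigma_0]$ is a fixed rational.

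### 2.2 Simulation under noise

For a deterministic Turing machine $V$, a word $a$ and an integer $t$, let

$$p(V,a,t)=\Pr_{r\in\{0,1\}^t}\big[\exists w\in\{0,1\}^t:\ V\text{ accepts }(a,r,w)\text{ within }t\text{ steps}\big].$$

A promise problem is in AM if, for some $V$ and some polynomial $t=t(|a|)$, this probability is at least $2/3$ on yes-instances and at most $1/3$ on no-instances. Parallel repetition changes the two constants at will [2]. Allowing $t=2^{\mathrm{poly}(|a|)}$ gives AMEXP. These classes contain NP and NEXP respectively.

**Theorem 1 (simulation under noise).** *Given $V$, $a$, $t$ in binary and a rational $\varepsilon>0$, one can construct in polynomial time a tame instance and a bound $T=\mathrm{poly}(|V|,|a|,t)$ such that*

$$|P_\sigma(N,T)-p(V,a,t)|\le\varepsilon .$$

*The box Init is a segment, and $N$ has depth $O\big((|V|+|a|+\log t)\log\frac{T}{\sigma\varepsilon}\big)$.*

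### 2.3 Verification spectrum

**Theorem 2 (verification spectrum under noise).** *Noisy reachability at width 7 is AM-complete when $T$ is unary and AMEXP-complete when $T$ is binary. Hardness holds for tame instances.*

AMEXP contains the class MA-EXP, which has no polynomial-size circuits [7]. So, unconditionally, the binary problem has no polynomial-size circuits and no randomized polynomial-time algorithm.

### 2.4 Smoothed verification

**Theorem 3 (smoothed hardness).** *From a CNF formula $\varphi$ with $n$ variables and at most $n$ clauses, one can construct in polynomial time a tame feedforward instance with the following property. With probability $1-2^{-\Omega(n)}$, its $\sigma$-perturbation is positive if and only if $\varphi$ is satisfiable. This remains true when the perturbations are truncated to $cL$ or more binary digits, for a constant $c$.*

Suppose a polynomial-time algorithm answered correctly with probability $2/3$ on the perturbation of every tame instance. Sampling perturbations and taking a majority vote would then put SAT in BPP. By Markov's inequality, the same follows from a complete verifier with polynomial expected running time.

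## 3 Proof of Theorem 1

### 3.1 The finite-memory obstruction

The following is the usual grid abstraction, as in [1].

**Proposition 4.** *For tame instances and binary $T$, the following cases can be distinguished in polynomial time: (a) the noise-free network reaches Acc from Init within $T$ iterations; (b) no trajectory with disturbances in $[-\sigma,\sigma]$ does.*

*Proof.* Every layer $F$ is $7B$-Lipschitz in the maximum norm. Cover $[-B,B]^7$ by cells of side $\sigma/(7B+1)$. At each layer, join the cell with centre $c$ to the cell with centre $c'$ if $\|F(c)-c'\|_\infty\le\sigma/2$.

A noise-free trajectory gives a path. Conversely, any choice of points in the cells of a path is a trajectory with disturbances at most $\sigma$. The number of cells is constant, so Boolean matrix powering decides whether a suitable path exists. ∎

### 3.2 Stage 1: register programs

A *register program* has a control state in $Q=\{1,\dots,k\}$ and two real registers, initially 0. It is a list of instructions. An instruction specifies a relation $R\subseteq Q\times Q$ and, for each register, a *multiplier* $\lambda(q)$ and an *increment* $d(q)\in\frac14\mathbb Z\cap[-2,2]$.

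The control moves nondeterministically along $R$ to a state $q$, and each register is updated by $x\leftarrow\lambda(q)x+d(q)$. Each multiplier is either a rational constant in $(0,2]$ or a function with values in $\{\frac12,1,2\}$. The list is executed cyclically. A path is *accepting* if it leads from $q_0$ to $q_{\rm acc}$ in at most $T$ complete rounds.

**Lemma 5 (compilation).** *For every $k$ there are $B$ and $\sigma_0$ such that every $k$-state program compiles, in polynomial time, to a tame instance with $O(1)$ layers per instruction. Each disturbance determines modified register updates, described in (c) and (d). Under these updates:*

*(a) If an accepting path keeps both registers in $[-2,2]$, some point of Init reaches Acc within $T$ iterations.*

*(b) If some point of Init does so, an accepting path keeps both registers in $[-3,3]$.*

*(c) Under noise, the $i$-th executed update of a register is $x\leftarrow\lambda x+d+e_i$, with $|e_i|\le10^{-3}$. Here $e_i$ is a linear form in the noise of the layers executing that instruction, and one of its coefficients is 1. It depends on the path only through the current multiplier $\lambda$.*

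*(d) Under a perturbation, with $T=1$ and constant multipliers, the update is $x\leftarrow\alpha_ix+\beta_i(d)$, where $|\alpha_i-\lambda|$ and $|\beta_i(d)-d|$ are at most $10^{-3}$. Both terms depend only on the layers of instruction $i$. Moreover:*

- *$\alpha_i$ is a function of the weight perturbations. It has the law of $(\lambda+\zeta_0)\prod_{j=1}^J(1+\zeta_j)$, with $J=O(1)$ known and the $\zeta_j$ independent and uniform in $[-\sigma,\sigma]$.*
- *Given the weights, $\beta_i(d)$ is affine in the bias perturbations. One of these, the* common bias*, has coefficient 1 for all $d$. For each $d\neq0$, another one, the* private bias *of $d$, occurs only in $\beta_i(d)$, with coefficient at least $1/5$ in absolute value.*

The proof is in Appendix A. Both families of programs below have an absolute number of states, which fixes $B$ and $\sigma_0$.

### 3.3 Stage 2: a stack that survives the noise

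We use three kinds of steps, each with an integer digit $j$:

$$\text{halving: }x\leftarrow (x+j)/2,\qquad \text{doubling: }x\leftarrow 2x+j,\qquad\text{idling: }x\leftarrow x+j.$$

A halving or doubling is *free* if the control may choose $j\in\{-1,0,1\}$, and *pinned* if $j=0$. Idling always allows any $|j|\le2$. A *block* consists of $b$ consecutive halvings or $b$ consecutive doublings. There are three operations.

- **Push $v$.** Perform two blocks of halvings, numbered 0 and 1. Block $v$ is free and the other is pinned.
- **Pop with guess $v$.** Perform two blocks of doublings, numbered 1 and 0. Block $v$ is pinned and the other is free.
- **Toss.** Perform a pinned block of halvings, then at once a free block of doublings, then an idle step. The outcome is $+1$ if the first nonzero digit of the doublings is positive, and $-1$ otherwise.

In a push or a pop, each block is preceded and followed by an idle step.

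Fix a *schedule*: a sequence of operations and idle steps on one register that never pops an empty stack. The schedule does not specify the bits. It determines all multipliers, and hence all the $e_i$, by Lemma 5(c).

Let the *height* $H_i$ be the number of halvings minus the number of doublings up to step $i$. A *hill* consists of a block of halvings, the block of doublings that undoes it, and all steps between them. For a hill starting at height $h$, put

$$Z=\sum_{i\in\text{hill}}2^{H_i-h-b}e_i .$$

Call the noise *good* if $\operatorname{dist}(Z,\mathbb Z)>6\cdot2^{-b}$ for every hill.

The last halving of the opening block contributes a noise variable with coefficient 1. Conditioning on all the others shows that a given hill violates the condition with probability at most $6\cdot2^{-b}/\sigma$.

**Lemma 6 (soundness).** *Let the noise be good. Suppose a path follows the schedule to the end of an operation and keeps the register in $[-3,3]$. If the operation is a pop, its guess equals the bit of the matching push. If it is a toss, its outcome is $-\operatorname{sign}Z$.*

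*Proof.* On a hill, consider $X_i=2^{H_i-h-b}x_i$. Step $i$ adds to $X$ the quantity

$$2^{H_i-h-b}e_i+2^{\min(H_{i-1},H_i)-h-b}j_i .$$

At both ends of the hill $|X|\le3\cdot2^{-b}$. So the total change is at most $6\cdot 2^{-b}$ in absolute value.

If a pop makes the wrong guess $v$, then block $v$ is pinned both in the push and in the pop. On that hill, a nonzero digit occurs only where $\min(H_{i-1},H_i)\ge h+b$. The total change is therefore congruent to $Z$ modulo 1, which contradicts goodness.

For a toss, the total change is $Z+\sum_{l=1}^b2^{-l}j_l$, where the $j_l$ are the digits of the doublings. Since $|Z|>6\cdot2^{-b}$, this sum of digits has the sign opposite to $Z$. Its sign is also that of its first nonzero digit. ∎

The bad event depends on neither the stored bits nor the digits. This is why no union bound over witnesses is needed.

**Lemma 7 (completeness).** *Fix any noise and any pushed bits, and let every pop guess correctly. Then some legal choice of digits keeps the register in $[-1,1]$.*

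*Proof.* Consider a run of consecutive steps that starts and ends at height $h$ and never goes lower. Put $E=\sum 2^{H_i-h}e_i$ over these steps. Call the run *steerable* if, whenever $x,y\in[-1,1]$ and $y-x-E\in\mathbb Z$, some legal digits lead from $x$ to $y$ within $[-1,1]$.

An idle step is steerable. A concatenation of steerable runs is steerable, since each intermediate value can be chosen in its class modulo 1.

A toss is steerable. The halvings leave $|x|\le0.51$. In each doubling, a suitable digit gives $|x|\le\frac12$. The resulting value lies in the required class modulo 1, and the final idle step reaches $y$.

Now enclose a steerable run, with error $E'$, between a halving and a doubling, at least one of which is free. Let their errors be $e,e'$ and their digits $j,j'$. Then $E=2e+2E'+e'$, and the inner run must lead from

$$x'=\tfrac12(x+j)+e\qquad\text{to}\qquad y'=\tfrac12(y-j'-e').$$

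With $\nu=y-x-E\in\mathbb Z$, we have $y'-x'-E'=(\nu-j-j')/2$. If $\nu$ is even, take $j=j'=0$. If $\nu$ is odd, set one free digit to $\pm1$, with the sign that gives $|x+j|\le1$ or $|y-j'|\le1$. In both cases $|x'|,|y'|\le0.51$ and $y'-x'-E'\in\mathbb Z$. So the enlarged run is steerable.

When the guess is correct, each hill of a push and its pop has one free block. The part between its two blocks is a nonempty concatenation of idle steps, tosses and smaller hills. By induction, and $b$ applications of the previous paragraph, the hill is steerable.

The whole schedule thus consists of steerable runs and unmatched halvings. On the latter we take $j=0$. ∎

### 3.4 Stage 3: combining the stages

We need a machine whose schedule does not depend on its choices. A *sweeping machine* is a nondeterministic machine with two stacks, the first of which initially holds the input. At each step it receives a coin, pops a symbol from its source stack and pushes one on the other stack. Bottom symbols are marked. When the source becomes empty, the machine pushes an extra blank and the stacks exchange roles.

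The sequence of stack operations depends only on the input length. Such a machine simulates a one-tape machine with polynomial overhead, by sweeping over the used part of the tape.

Fix a sweeping machine $U$ that behaves as follows on $z=\langle V,a,t\rangle$. It first stores $t$ coins $r$, without making any guess. It then guesses $w$ and runs $V$ on $(a,r,w)$ for $t$ steps. For some $T=\mathrm{poly}(|z|,t)$, the probability over the coins that $U$ has an accepting run of at most $T$ steps is exactly $p(V,a,t)$.

*Proof of Theorem 1.* Encode each symbol by $O(1)$ bits, and give each stack a register. The instruction list has two parts.

1. It pushes the bits of $z$. This part is active only in the first round.
2. It performs one step of $U$, using one toss and $O(1)$ pops and pushes. It enters $q_{\rm acc}$ if $U$ accepts.

A register that is not involved in an operation, or whose operation is inactive, idles. The position in the list does all the counting. The control holds only the state of $U$, the current symbols, coin and digits, and a few flags, so it has an absolute number of states. Lemma 5 gives a tame instance of depth $O(|z|b)$.

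The first $T$ steps of $U$ determine a schedule for each register, with at most $CT$ hills in total, for an absolute constant $C$. Take $b=\lceil\log_2(6CT/(\sigma\varepsilon))\rceil$. Then the noise is good with probability at least $1-\varepsilon$.

For the $s$-th toss, put $c_s=-\operatorname{sign}Z$. These variables $Z$ are nonzero linear forms in disjoint sets of symmetric noise variables. So the $c_s$ are independent fair coins.

Assume the noise is good. If some input reaches Acc, Lemma 5(b) gives an accepting path within $[-3,3]$. As long as all its pops have been correct, this path follows the schedules through its next operation. By Lemma 6 and induction, all its pops are correct and its tosses are the $c_s$. It therefore describes an accepting run of $U$ with these coins.

Conversely, take such a run. Lemma 7 provides digits that keep both registers in $[-1,1]$. By Lemma 6, these digits produce the tosses $c_s$. Lemma 5(a) then gives an input that reaches Acc.

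The two events coincide on good noise, so their probabilities differ by at most $\varepsilon$. ∎

## 4 Verification spectrum under noise

*Proof of Theorem 2.*

**Hardness.** Amplify the protocol to thresholds $0.9$ and $0.1$, and apply Theorem 1 with $\varepsilon=0.1$. If $t$ is polynomial, $T$ can be written in unary. If $t$ is exponential, $T$ has polynomially many bits.

**Membership.** There are $D=7LT$ noise variables. Fix a time $t\le T$ and an activation pattern. The pairs $(h_0,\xi)$ that realize this pattern and lead from Init to Acc at time $t$ form a polyhedron. Its projection to $\xi$ is convex. So the event defining $P_\sigma$ is a union of at most $K=(T+1)2^D$ convex sets, and it meets every axis-parallel line in at most $K$ intervals.

Divide $[-\sigma,\sigma]$ into $M=100DK$ equal cells. Replace the noise variables, one at a time, by variables uniform on the cell midpoints. Each replacement changes the probability by at most $K/M$, so the total change is at most $1/100$.

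Arthur samples this discrete noise, which takes $\mathrm{poly}(L,T)$ bits. Merlin sends a time and an activation pattern. Arthur checks by linear programming that some $h_0$ realizes them. This takes polynomial time for unary $T$ and exponential time for binary $T$. ∎

## 5 Smoothed verification at width 7

Once the parameters are perturbed, increments are no longer integer multiples of a common unit. The congruence in Lemma 6 is lost, and a spare digit can help to correct any block stored beneath it. We replace the congruence by a count of digits, and use a code in which every false reading causes a shortage at some depth.

### 5.1 Transferring a word

Put $\Delta=n^2$, $b=11\Delta$ and $m=7\Delta+4nb$. A *transfer* on a register consists of $m$ write steps, with multiplier near $\frac12$, followed by $m$ read steps, with multiplier near 2. Number both kinds by their *depth* $k=1,\dots,m$, counted from the turning point. Thus the write step of depth 1 is the last write step, and the read step of depth 1 is the first read step.

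A free write step chooses $d\in\{0,\frac14\}$. A free read step chooses $d\in\{0,1\}$. A pinned step has $d=0$.

- **Header.** The header occupies the depths $k\le7\Delta$. Its write steps are free for $k\le4\Delta$ and pinned otherwise. All its read steps choose $d\in\{-1,0,1\}$.
- **Cells.** The remaining depths form $n$ cells. Each cell has four blocks of $b$ depths, numbered by increasing depth. Writing 0 frees the write steps of blocks 1 and 4. Writing 1 frees those of blocks 2 and 3. Reading the cell as $v$ frees the read steps of exactly those blocks that writing $v$ leaves pinned.

Denote the perturbed updates at depth $k$ by $\alpha_kx+\beta_k(d)$ for writing and $\alpha'_kx+\beta'_k(d)$ for reading. Put

$$A_k=\alpha_1\cdots\alpha_k,\qquad A'_k=(\alpha'_1\cdots\alpha'_k)^{-1}.$$

By Lemma 5(d), the expected logarithm of a perturbed multiplier is an explicit increasing function of the nominal one. By bisection, choose nominal multipliers within $10^{-3}$ of $\frac12$ and of 2 such that $\mathbb E\log_2\alpha_k$ and $\mathbb E\log_2\alpha'_k$ are within $1/m$ of $-1$ and $1$. Hoeffding's inequality then gives

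$$2^{-k-\Delta}\le A_k,A'_k\le2^{-k+\Delta}\qquad(0\le k\le m),\tag{1}$$

except with probability $4m\exp(-\Delta^2/(2m))=2^{-\Omega(n)}$.

Let $x_k$ be the value before write step $k$, and $x'_k$ the value after read step $k$. Unfolding the updates gives

$$A'_kx'_k-A_kx_k=\sum_{l\le k}\big(A_{l-1}\beta_l(d_l)+A'_l\beta'_l(d'_l)\big).\tag{2}$$

**Lemma 8 (transfer).**

*(i) With probability $1-2^{-\Omega(n)}$, every execution that stays in $[-4,4]$ reads the word that it wrote.*

*(ii) Fix a word and a starting value in $[-1,1]$. With probability $1-2^{-\Omega(n)}$, some execution writes and reads this word, stays in $[-1.1,1.1]$ and ends in $[-1,1]$.*

*Proof.* Condition on weights that satisfy (1). The biases remain independent and uniform.

*Part (i).* Fix a written word and a different read word, and consider the shallowest cell where they differ. Each depth between the header and this cell has exactly one free step.

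If 1 was written and 0 is read, block 1 has no free step. Let $k$ be its last depth. If 0 was written and 1 is read, blocks 1 to 3 have $2b$ free steps in $3b$ depths. Let $k$ be the last depth of block 3. In both cases, the number of choices of increments up to depth $k$ is at most

$$2^{4\Delta}\,3^{7\Delta}\,2^{k-7\Delta-b}\le2^{k-2\Delta}.$$

For an execution within $[-4,4]$, the left side of (2) is at most $2^{-k+\Delta+3}$ in absolute value. For each choice of increments, the right side contains the common bias of write step 1 with coefficient 1. So it is that small with probability at most $2^{-k+\Delta+3}/\sigma$. A union bound over the increments and the pairs of words gives failure probability at most $4^n2^{3-\Delta}/\sigma$.

*Part (ii).* It suffices to achieve $|x'_m|\le1$. Indeed, write steps preserve $[-1,1]$, and inverses of read steps preserve $[-1.1,1.1]$.

Measure the effect of each increment relative to $d=0$. Equation (2) at $k=m$ becomes

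$$rx'_m=z+S+Y+V,\qquad r=A'_m .$$

Here $z$ is the value obtained when all increments vanish. The terms $S$, $Y$ and $V$ come from the header's write increments, the header's read increments and the increments in the cells. Summing geometric series gives $|z+S|\le0.6$ for every perturbation and every choice. We need choices with $|z+S+Y+V|\le r$.

*Step 1: the cells cover a set of substantial measure.* Each depth $k>7\Delta$ has exactly one free step. Let $\Gamma$ be the union of the intervals $[-V-r,-V+r]$ over all $2^{m-7\Delta}$ choices. Let $\theta$ be the fraction of ordered pairs of choices whose values of $V$ differ by at most $2r$.

The pairs that first differ at depth $k$ form a fraction $2^{7\Delta-k}$. For such a pair, the private bias at that depth makes the difference uniform on an interval of length at least $0.4\,\sigma2^{-k-\Delta}$, given the other biases. So the pair is counted with probability at most $10r2^{k+\Delta}/\sigma$. Equal pairs form a fraction $2^{7\Delta-m}\le r2^{8\Delta}$. Hence

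$$\mathbb E\theta\le 11m\,r\,2^{8\Delta}/\sigma .$$

By Markov's inequality, $\theta\le r2^{9\Delta}$ except with probability $11m2^{-\Delta}/\sigma$. Assume this holds.

Let $F$ be the average of the indicator functions of the intervals. Then $\int F=2r$ and $\int F^2\le2r\theta$. Cauchy–Schwarz gives

$$|\Gamma|\ge 2r/\theta\ge2^{-9\Delta}.$$

Also, by (1), $\Gamma\subseteq[-2^{1-6\Delta},2^{1-6\Delta}]$.

*Step 2: the header's read steps spread this set.* If $|x|\le0.7$, some $d\in\{-1,0,1\}$ gives $|\alpha'_kx+\beta'_k(d)-\beta'_k(0)|\le0.7$. Iterating this, for every $|c|\le0.7$ there is a choice of $Y$ with $|c+Y|\le A'_{7\Delta}\le2^{-6\Delta}$.

Let $G$ be the union of the sets $\Gamma-Y$. Divide the line into intervals of length $\rho=2^{3-6\Delta}$. Applying the last observation to their centres shows that each such interval meeting $[-0.6,0.6]$ contains a translate $\Gamma-Y$.

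So we can choose $G'\subseteq G$ that fills exactly a fraction $p=2^{-3\Delta-3}$ of each of these intervals. A uniform point of any interval of length $\ell$ in $[-0.6,0.6]$ then lies in $G'$ with probability between $p(1-2\rho/\ell)$ and $p(1+2\rho/\ell)$.

*Step 3: the header's write steps hit it.* The set $G'$ does not depend on the biases of the header's write steps. Condition on all other biases. Let $X$ count those of the $2^{4\Delta}$ choices of $S$ for which $z+S\in G'$.

For one choice, the common bias of write step 1 makes $z+S$ uniform on an interval of length $2\sigma$. Given two different choices, one of them uses an increment $\frac14$ at a depth where the other uses 0. The private bias of that increment leaves the second value unchanged, and moves the first uniformly over an interval of length at least $0.4\,\sigma2^{-5\Delta}$.

Put $\eta=40\cdot2^{-\Delta}/\sigma$ and $\mu=2^{4\Delta}p=2^{\Delta-3}$. By Step 2,

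$$\mathbb EX\ge\mu(1-\eta),\qquad \mathbb E[X(X-1)]\le\mu^2(1+\eta)^2 .$$

Chebyshev's inequality gives $\Pr[X=0]=O(\eta+1/\mu)$. If $X>0$, then $z+S\in G$ for some $S$, which means that $|z+S+Y+V|\le r$ for some $Y$ and $V$. ∎

### 5.2 Proof of Theorem 3

The program makes one pass per clause. A pass guesses an assignment, one bit at a time. For each bit it spends $4b$ instructions reading that bit from one register and, simultaneously, writing it to the other. The first pass does not read, and the last does not write. A pass can end only if its assignment satisfies its clause.

Between two passes, the register just written performs the write and read steps of its header. The registers then exchange roles, and the order of the variables is reversed. A register with nothing to do performs pinned write steps, which preserve $[-1,1]$.

The control holds the current bit, the two increments, and a bit recording whether the clause is satisfied. All multipliers are independent of the state. Lemma 5, with $T=1$, gives a tame feedforward instance of polynomial size.

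Suppose $\varphi$ is unsatisfiable. With probability $1-2^{-\Omega(n)}$, Lemma 8(i) holds for all transfers. All passes of an accepting path within $[-4,4]$ would then use the same assignment, and this assignment would satisfy $\varphi$. So no such path exists, and the instance is not positive by Lemma 5(b).

Suppose $\varphi$ is satisfiable. Fix a satisfying assignment and apply Lemma 8(ii) to the transfers in order, always taking the lexicographically first successful execution. The starting value of each transfer depends only on earlier layers. So with probability $1-2^{-\Omega(n)}$ there is an accepting path within $[-1.1,1.1]$, and the instance is positive by Lemma 5(a).

Finally, along any fixed path the register values are $2^{O(L)}$-Lipschitz in the perturbations. Truncating to $cL$ digits changes them by less than $\frac12$ when $c$ is large. The margins between $1.1$ and $2$, and between $3$ and $4$, absorb this change. ∎

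## 6 Discussion and open problems

**What this paper establishes.** The bounded-time hardness of narrow verification does not depend on exact computation. NP- and NEXP-hardness survive constant noise at every neuron, and the resulting problems are complete for the Arthur–Merlin classes. NP-hardness also survives when no bias and no nonzero weight is exact.

**Practical implications.** Narrowness, bounded activations and random parameter errors together do not guarantee efficient verification. This is compatible with the known limits on noisy devices [6, 13]. The input that reaches the target depends on the noise, so our networks cannot be used as reliable computers. They show that *searching* for a violating input remains hard.

**Open problems.**

**(i) Dense perturbations.** Theorem 3 keeps zero weights at zero. Perturbing them couples all coordinates, and our proof does not apply.

**(ii) Binary time with inexact weights.** Theorems 1 and 2 use exact weights. The memory of Section 5 needs blocks longer than the stored word, so it does not give NEXP-hardness.

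**(iii) Constants and unbounded time.** We have not optimized the width or $\sigma_0$. We make no claim about unbounded time, since the block length grows with $\log T$.

## Appendix A. Proof of Lemma 5

### A.1 Wires and auxiliary gadgets

The seven wires carry the registers $x,y$, a witness $u$, the control state $q$, a flag $f$, and two scratch values $s,t$. Constants in $O(\cdot)$ depend only on $k$.

A layer assigns to each wire either an affine form $z$ in the current values, or $\mathrm{ReLU}(z)$. Wires that are not mentioned are copied. An affine assignment is implemented as $\mathrm{ReLU}(z+K)$, and the offset $K$ is subtracted in the next layer's biases.

All values will be bounded independently of $K$. We choose $K$ so that these neurons are always active, and then choose $\sigma_0$. Both boxes are shifted by the offsets. In either disturbance model, $O(1)$ layers introduce an error of $O(\sigma)$.

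**Lookup.** Let $z$ be an affine form in $x,y,u,q,f$, and let

$$\phi(z)=c_0+c_1z+\sum_a \gamma_a\,\mathrm{ReLU}(z-a)$$

have $O(1)$ breakpoints. Initialize $s$ with the affine part. For each $a$, compute $t\leftarrow\mathrm{ReLU}(z-a)$ and then $s\leftarrow s+\gamma_at$. This gives $s=\phi(z)+O(\sigma)$.

**Alarm.** Given $\psi$ with values in $[0,1]$, add a lookup of $\psi(z)$ to $f$. Then replace $f$ by a lookup of the ramp that is 0 below $\frac13$ and 1 above $\frac23$. If $f=O(\sigma)$ and $\psi(z)=0$, then $f$ remains $O(\sigma)$. If $\psi(z)=1$, then $f=1+O(\sigma)$ after this alarm and after every later one.

**Clip.** The three layers

$$x\leftarrow\mathrm{ReLU}(x+M),\qquad x\leftarrow\mathrm{ReLU}(2M-x),\qquad x\leftarrow M-x$$

confine $x$ to $[-M,M]$, up to $O(\sigma)$. If $|x|\le M-\frac12$, all three neurons are active.

**Indicator.** Suppose $q$ is within $O(\sigma)$ of a state. Let $I\in\{0,1\}$ indicate whether that state has a given property. Look up $s=I+O(\sigma)$, and apply

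$$s\leftarrow\mathrm{ReLU}(1-2s),\qquad s\leftarrow\mathrm{ReLU}(1-2s),\qquad (s,t)\leftarrow\big(\mathrm{ReLU}(3s-1),\mathrm{ReLU}(3s-2)\big).$$

The last two neurons are both active if $I=1$, and both inactive if $I=0$. Under noise, therefore,

$$s-t=I+\xi-\xi' \tag{3}$$

exactly, where $\xi$ and $\xi'$ are the noise variables of these two neurons.

Under a perturbation, $s=t=0$ if $I=0$. If $I=1$, the first of the three layers outputs exactly 0. The final values of $s$ and $t$ then depend only on the parameters of the last two layers.

### A.2 The layers of one instruction

1. **Check the guess.** Apply an alarm to $4kq+u$. Its function $\psi$ is 0 within distance $\frac14$ of $\{4kp+p':(p,p')\in R\}$, and 1 at distance at least $0.3$.

2. **Advance.** Look up $s=\phi(u)$, where $\phi$ is bounded and equals $p'$ within distance $\frac13$ of each $p'\in Q$. Set $(q,u)\leftarrow(s,\,8k(u-s))$. Clip $u$ with $M=2k$.

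3. **Multiply.** A constant multiplier takes one layer. Otherwise, for each $\mu\in\{\frac12,2\}$, compute the indicator of $\lambda(q)=\mu$ and apply
$$(s,t)\leftarrow\big(\mathrm{ReLU}(x+20(s-t)-10),\ s-t\big),\qquad x\leftarrow x+(\mu-1)(s-10t).$$
Without disturbance, and for $|x|\le9$, this multiplies $x$ by $\mu$ if $I=1$ and leaves it unchanged if $I=0$. Do the same for $y$.

4. **Add.** For each possible increment $d\neq0$, compute the indicator of $d(q)=d$ and set $x\leftarrow x+d(s-t)$. Do the same for $y$.

5. **Check the range.** Apply to each register an alarm that is 0 on $[-2.1,2.1]$ and 1 outside $(-2.9,2.9)$. Clip both registers with $M=4$. Reset $s$ and $t$ to 0.

Each instruction has $O(1)$ layers with bounded parameters, and it ends with every wire in a fixed bounded range. So the instance is tame.

The segment Init has $q=q_0$ and $u\in[-2k,2k]$, with all other values 0. The box Acc requires $|q-q_{\rm acc}|\le\frac13$ and $f\le\frac12$, and allows the other wires their full ranges.

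### A.3 Correctness

*Parts (c) and (d).* Consider an instruction in which the new $q$ is within $O(\sigma)$ of a state, $|x|\le3$ initially, and the range alarm is below 1. The activation pattern along the $x$-wire and in its multiplication gadgets then depends only on the multiplier.

Under noise, the other wires influence $x$ only through differences of the form (3). So the update is $\lambda x+d$ plus a linear form in the noise that depends only on $\lambda$. The last noise variable on the $x$-wire has coefficient 1. This proves (c).

Under a perturbation with a constant multiplier, $\alpha_i$ is the product of the perturbed weights along the $x$-wire. These weights are nominally $\lambda$ once and $\pm1$ otherwise, which gives the stated law by symmetry. The indicator of an increment contributes 0 unless that increment is selected, and otherwise contributes a constant.

The common bias is that of the last neuron on the $x$-wire. The private bias of $d$ is that of the neuron $\mathrm{ReLU}(3s-1)$ in the indicator of $d$. Its coefficient is $d+O(\sigma)$, and $|d|\ge\frac14$. This proves (d). The same arguments apply to $y$, and all errors are at most $10^{-3}$ when $\sigma_0$ is small.

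*Part (b).* If a trajectory reaches Acc, none of its alarms had value 1. Inductively, suppose that an instruction starts with $q=p+O(\sigma)$ and with both registers in $[-3,3]$.

Since $|u|\le2k+O(\sigma)$, step 1 forces $|u-p'|\le0.3+O(\sigma)$ for some $(p,p')\in R$. Step 2 sets $q=p'+O(\sigma)$. The registers undergo the updates of (c) or (d), and step 5 forces their final values into $[-3,3]$. The states obtained in this way form an accepting path.

*Part (a).* Fix the disturbance and an accepting path $p_0,p_1,\dots$ that stays within $[-2,2]$. Suppose that $|u-p_i|\le\frac15$ at the start of instruction $i$, for every $i$. Then the network follows the path, all alarms vanish, and Acc is reached.

It remains to find such an input. We construct nested closed intervals of initial values of $u$. On the $i$-th interval, the condition holds for the first $i$ instructions, and the value of $u$ at the start of instruction $i$ attains both $p_i-\frac15$ and $p_i+\frac15$. The first interval is $[p_1-\frac15,p_1+\frac15]$.

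After instruction $i$, these two extreme values become $\pm1.6k+O(\sigma)$. They lie on opposite sides of $[p_{i+1}-\frac15,p_{i+1}+\frac15]$. The disturbed network is continuous in its input, so the intermediate value theorem gives the next interval. Any point of the last interval is the required input. ∎
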